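\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}

\title{On the convergence of alternating minimization without compactness or closed sums for convex problems with a truncation property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theory of alternating minimization in Banach spaces typically requires bounded level sets or a closed sum of subspaces. Deutsch asked in 1979 whether closedness is needed. We remove both requirements for convex objectives which satisfy the truncation inequality of non-linear Dirichlet forms. Three cases are treated. (i) For non-smooth two-block problems, the iterates are compared with any point at finite uniform distance from the initial guess. No minimizer has to exist, and bounded second differences in one single direction give the rate $1/k$. (ii) For any two sub-$\sigma$-algebras of a probability space and any $1<p<\infty$, the alternating algorithm for best approximation in $L^p$ converges in norm, whether or not the sum is closed. It obeys an error bound of optimal order whose constant depends only on $p$. (iii) The Schwarz method for the $p$-Laplacian on a bounded open set in $\R^d$ converges in $W^{1,p}$ for any countable open cover and any order visiting each subdomain infinitely often. This holds for all data if $p>d$, and otherwise for Lipschitz domains, bounded loads and initial guesses continuous up to the boundary.
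\end{abstract}

\section{Introduction}

Alternating minimization solves the two-block problem
\begin{align}\label{model}
 \inf\left\{H(x_1,x_2)\equiv f(x_1,x_2)+g_1(x_1)+g_2(x_2)\,\big|\,(x_1,x_2)\in\B_1\times\B_2\right\}
\end{align}
by minimizing exactly over one block at a time. For convex $g_1,g_2$ and smooth convex $f$, rates of order $1/k$ are due to Beck and Tetruashvili~\cite{BT} and Beck~\cite{Beck}. Both~\cite{Both} carried them over to Banach spaces and showed that each block contributes to the constant. All these estimates involve the radius of the initial level set, which is assumed to be compact.

In infinite dimensions, even boundedness of the level set is a severe restriction. The basic example is the minimization of $\|z-u-v\|$ over $u\in U$ and $v\in V$, where $U,V$ are closed subspaces. Its level sets are bounded modulo $U\cap V$ exactly when $U+V$ is closed. In Hilbert spaces the method converges regardless, by von Neumann's theorem~\cite{vN}. Stiles~\cite{Stiles} conjectured the same for uniformly convex and uniformly smooth spaces. Deutsch~\cite{Deutsch} proved it for closed sums and asked whether closedness can be dropped. Pinkus~\cite{Pinkus} extended Deutsch's theorem to several subspaces and asked for rates. Bargetz and Medjic~\cite{BM} obtained rates under a regularity condition on the pair, and record Deutsch's question as open.

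Two families of subspaces have shaped this subject. The first consists of the functions of one variable and the functions of another. It goes back to Diliberto and Straus~\cite{DS,LC}, and the method is known in statistics as backfitting. The second consists of the Sobolev functions supported in subdomains, and leads to the Schwarz method~\cite{Lions1,Lions2}. In both families the sum may fail to be closed, and for $p\neq2$ the projections are in general non-linear. However, both are compatible with pointwise truncation. We show that this can take the place of compactness. The contributions are:
\begin{itemize}
 \item For convex $f,g_1,g_2$ with the truncation property~\eqref{T}, a bound on $H(x^k)-H(y)$ for every $y$ whose first block is at finite uniform distance from that of the initial guess. Smoothness is needed only for the shift of one block by a constant, cf.\ Theorem~\ref{thm:main}.
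 \item An affirmative answer to Deutsch's question for $U=L^p(\Sigma_1)$ and $V=L^p(\Sigma_2)$, where $\Sigma_1,\Sigma_2$ are arbitrary sub-$\sigma$-algebras of a probability space and $1<p<\infty$. It comes with an error bound of optimal order, cf.\ Theorem~\ref{thm:Lp}.
 \item Convergence of the Schwarz method for the $p$-Laplacian in the energy norm, with no condition on the overlap and in any order that visits each subdomain infinitely often. If $p$ does not exceed the dimension, we assume a Lipschitz domain, a bounded load and an initial guess continuous up to the boundary, cf.\ Theorem~\ref{thm:Schwarz}.
\end{itemize}
Stiles's conjecture for arbitrary subspaces is not decided here.

The proofs make no attempt to keep the iterates near a minimizer. Instead, a competitor is dragged along with the iterates, by truncating it to a uniform tube around each of them. Forward in time, this never increases the energy of the competitor, and the tube can be closed at a second-order cost. Backward in time, the same operation turns uniform convergence into convergence of the energy.

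\section{The ordered two-block model problem}

Let $\mathcal L$ be a vector space of real measurable functions, identified almost everywhere, which contains the constants and is closed under $x\mapsto x_+:=\max\{x,0\}$. We say that $F:\mathcal L\to\R\cup\{\infty\}$ has the \emph{truncation property} if, for all $x,y\in\mathcal L$ and all constants $r\geq0$,
\begin{align}\label{T}
 F(y-\xi)+F(x+\xi)\leq F(y)+F(x),\qquad\text{where }\xi=(y-x-r)_+.
\end{align}
Exchanging $x$ and $y$ gives the same inequality for $\xi=-(x-y-r)_+$. For $r=0$, \eqref{T} is submodularity. Inequalities of this kind define the non-linear Dirichlet forms of B\'enilan and Picard~\cite{BP} and of Cipriani and Grillo~\cite{CG}.

We study~\eqref{model} under the following assumptions.
\begin{itemize}
 \item[(A1)] $\B_1$ and $\B_2$ are function spaces as above. Their product is regarded as a space of functions on the disjoint union of the two underlying measure spaces. We write $e_1=(1,0)$ and $e_2=(0,1)$, and $\|\cdot\|_\infty\in[0,\infty]$ for the essential supremum norm.
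 \item[(A2)] The functions $g_i:\B_i\to\R\cup\{\infty\}$ are proper and convex, and satisfy~\eqref{T}.
 \item[(A3)] The function $f:\B_1\times\B_2\to\R$ is convex and satisfies~\eqref{T}.
 \item[(A4)] For each $x\in\dom H$, both $H(\cdot,x_2)$ and $H(x_1,\cdot)$ attain their infima.
\end{itemize}
The block minimizers need not be unique, and $H$ need not have a minimizer.

Property~\eqref{T} is usually verified through the inequality
\begin{align}\label{theta}
 \phi(a+\theta c)+\phi(a+(1-\theta)c)\leq\phi(a)+\phi(a+c),\qquad\theta\in[0,1],
\end{align}
which holds for convex $\phi$. Suppose that both blocks live on the same measure space, and let $w=y-x$. Since $t\mapsto(t-r)_+$ is non-decreasing and $1$-Lipschitz, we have $\xi_1-\xi_2=\theta\,(w_1-w_2)$ pointwise, with $0\leq\theta\leq1$. Hence every finite convex integral functional
\begin{align}\label{integral}
 f(x_1,x_2)=\int\phi\big(t,x_1(t)-x_2(t)\big)\,d\mu(t)
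\end{align}
satisfies (A3). In the same way, \eqref{T} holds for convex integral functionals of $x_i$, of $\nabla x_i$, or of differences $x_i(t)-x_i(t')$. Thus $g_i$ may encode pointwise bounds, monotonicity or Lipschitz constraints, or gradient penalties.

\section{Alternating minimization}

Algorithm~\ref{alg} uses the same initialization as~\cite{Beck,Both}.

\begin{algorithm}[h!]
\caption{Alternating minimization}\label{alg}
\textbf{Initialization:} Pick $x_1^0\in\dom g_1$ and $x_2^0\in\operatorname{argmin}H(x_1^0,\cdot)$.

\textbf{General step:} For $k=0,1,\dots$, pick
\[
 x_1^{k+1}\in\operatorname{argmin}H(\cdot,x_2^k),\qquad x_2^{k+1}\in\operatorname{argmin}H(x_1^{k+1},\cdot).
\]
\textbf{Notation:} $x^{k+1/2}:=(x_1^{k+1},x_2^k)$, and $H^l:=H(x^l)$ for $l=0,\frac12,1,\dots$
\end{algorithm}

The values $H^l$ are non-increasing. Smoothness will enter only through the second differences
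\[
 \omega_i(\delta):=\sup\left\{f(x+\delta e_i)+f(x-\delta e_i)-2f(x)\,\big|\,H(x)\leq H^0\right\}\in[0,\infty].
\]
Note that $\omega_i(0)=0$. The next lemma is the central tool of the paper.

\begin{lemma}[Truncation around a block minimizer]\label{lem:tube}
Assume $\mathrm{(A1)}$--$\mathrm{(A3)}$ and let $\{i,j\}=\{1,2\}$. Let $x$ minimize $H$ with respect to block $i$, with $H(x)\leq H^0$. Let $y\in\dom H$ satisfy $\|y_j-x_j\|_\infty\leq r<\infty$. Then for each $\delta\in[0,r]$ there is $\tilde y$ such that
\[
 \|\tilde y_i-x_i\|_\infty\leq r-\delta\qquad\text{and}\qquad H(\tilde y)\leq H(y)+2\omega_i(\delta).
\]
\end{lemma}

\begin{proof}
We may assume $\omega_i(\delta)<\infty$. Put $\xi:=\big(y-(x-\delta e_i)-r\big)_+$. Then $\xi_j=0$ and $\xi_i=(y_i-x_i-(r-\delta))_+$. We apply~\eqref{T} to $f$ with center $x-\delta e_i$ and radius $r$, and to $g_i$ with center $x_i$ and radius $r-\delta$. This gives
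\begin{align}
 f(y-\xi)+f(x-\delta e_i+\xi)&\leq f(y)+f(x-\delta e_i),\label{a1}\\
 g_i(y_i-\xi_i)+g_i(x_i+\xi_i)&\leq g_i(y_i)+g_i(x_i).\label{a2}
\end{align}
In particular, all these terms are finite. As $\xi_j=0$, the point $x+\xi/2$ is admissible in the minimization over block $i$. Optimality of $x$ and convexity yield
\begin{align}
 2f(x)+2g_i(x_i)&\leq2f(x+\xi/2)+2g_i(x_i+\xi_i/2)\nonumber\\
 &\leq f(x-\delta e_i+\xi)+f(x+\delta e_i)+g_i(x_i+\xi_i)+g_i(x_i).\label{a3}
\end{align}
We sum \eqref{a1}--\eqref{a3}, cancel the common terms and add $g_j(y_j)$ to both sides. The result is
\[
 H(y-\xi)\leq H(y)+f(x+\delta e_i)+f(x-\delta e_i)-2f(x)\leq H(y)+\omega_i(\delta).
\]
The point $y':=y-\xi$ has components $y'_j=y_j$ and $y_i'=\min\{y_i,x_i+r-\delta\}$.

Next, let $\xi':=-\big((x+\delta e_i)-y'-r\big)_+$ and $\tilde y:=y'-\xi'$. Again $\xi'_j=0$. By the second form of~\eqref{T}, the inequalities \eqref{a1}--\eqref{a3} hold with $(y',\xi',-\delta)$ in place of $(y,\xi,\delta)$. Hence $H(\tilde y)\leq H(y')+\omega_i(\delta)$. Finally, $\tilde y_i=\max\{y_i',x_i-(r-\delta)\}$ lies within $r-\delta$ of $x_i$.
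\end{proof}

\section{Convex case without compactness}

In this section, we apply Lemma~\ref{lem:tube} in every half-step, until the tube has radius zero.

\begin{theorem}[Sublinear convergence under the truncation property]\label{thm:main}
Assume $\mathrm{(A1)}$--$\mathrm{(A4)}$, and let $\{x^k\}$ be generated by Algorithm~\ref{alg}.
\begin{itemize}
\item[\rm(i)] Let $y\in\dom H$ with $R:=\|y_1-x_1^0\|_\infty<\infty$. For all $k\geq1$ and $\delta_1,\delta_2\geq0$ with $\delta_1+\delta_2=R/k$,
\begin{align}\label{rate}
 H^k-H(y)\leq2k\big(\omega_1(\delta_1)+\omega_2(\delta_2)\big).
\end{align}
\item[\rm(ii)] Suppose that $\omega_i(\delta)\leq L_i\delta^2$ for all $\delta>0$, where $L_1,L_2\in(0,\infty]$ are not both infinite. Then, for $y$, $R$ and $k$ as in {\rm(i)},
\begin{align}\label{rate2}
 H^k-H(y)\leq2\left(\frac1{L_1}+\frac1{L_2}\right)^{-1}\frac{R^2}{k}.
\end{align}
\item[\rm(iii)] Suppose that $\omega_i(\delta)=o(\delta)$ as $\delta\to0$ for at least one $i$. Suppose also that $H$ is lower semicontinuous along monotone, almost everywhere convergent sequences. Then $H^k\to\inf H\in[-\infty,\infty)$.
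\end{itemize}
\end{theorem}

\begin{proof}
(i) We may assume that the right-hand side is finite. The point $x^0$ is optimal in the second block, and $\|y_1-x_1^0\|_\infty\leq R$. Lemma~\ref{lem:tube} provides $y^0$ with
\[
 \|y_2^0-x_2^0\|_\infty\leq R-\delta_2,\qquad H(y^0)\leq H(y)+2\omega_2(\delta_2).
\]
The point $x^{1/2}$ is optimal in the first block, and its second block is $x_2^0$. So the lemma applies again and provides $y^{1/2}$ with
\[
 \|y_1^{1/2}-x_1^1\|_\infty\leq R-\delta_1-\delta_2,\qquad H(y^{1/2})\leq H(y^0)+2\omega_1(\delta_1).
\]
This is the initial situation, with $x^1$ in place of $x^0$ and the radius reduced by $R/k$. After $k$ rounds, we have a point $y^{k-1/2}$ whose first block equals $x_1^k$ and whose energy is at most $H(y)+2k(\omega_1(\delta_1)+\omega_2(\delta_2))$. By the choice of $x_2^k$, we have $H^k\leq H(y^{k-1/2})$.

(ii) Choose $\delta_i$ proportional to $1/L_i$ in~\eqref{rate}.

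(iii) Choose $\delta_i=R/k$ and $\delta_j=0$ in~\eqref{rate}. It follows that $\lim_kH^k\leq H(y)$ whenever $y-x^0$ is bounded. Now let $y\in\dom H$ be arbitrary, and let $\varepsilon>0$. The functions $\xi^M:=(y-x^0-M)_+$ decrease to zero as $M\to\infty$. Since $H$ inherits~\eqref{T} from $f,g_1,g_2$, lower semicontinuity gives
\[
 H(y-\xi^M)\leq H(y)+H(x^0)-H(x^0+\xi^M)\leq H(y)+\varepsilon
\]
for large $M$. Truncating $y-\xi^M$ from below in the same way, we obtain $\tilde y$ with $\tilde y-x^0$ bounded and $H(\tilde y)\leq H(y)+2\varepsilon$. Hence $\lim_kH^k\leq H(y)+2\varepsilon$.
\end{proof}

\subsection{Comparison to the literature}

The bound~\eqref{rate2} has the harmonic mean structure found by Both~\cite{Both}. In exchange for the truncation property, it differs from the results in~\cite{BT,Beck,Both} in three ways.
\begin{itemize}
 \item[(i)] $R$ is the uniform distance from the initial guess to one point, rather than the radius of a level set. The level sets may be unbounded.
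 \item[(ii)] The point $y$ is arbitrary. This is what allows for problems whose minimizers are unbounded or do not exist.
 \item[(iii)] $L_i$ controls the curvature of $f$ along $e_i$ only, rather than along the whole block.
\end{itemize}
Order-preserving maps which commute with constants are non-expansive in the uniform norm~\cite{CT}. Uniform bounds on the iterates have long been used for network relaxation methods~\cite{TBT} and for Sinkhorn's algorithm~\cite{DGK}. The case $\delta=0$ of Lemma~\ref{lem:tube} is a variational form of this idea. The additional steps here are to let the competitor move and to shrink the tube.

\section{Case of two $\sigma$-algebras}

Let $(\Omega,\Sigma,\mu)$ be a probability space, let $\Sigma_1,\Sigma_2\subset\Sigma$ be $\sigma$-algebras, and let $1<p<\infty$. Consider the closed subspaces $U=L^p(\Sigma_1)$ and $V=L^p(\Sigma_2)$ of the real space $L^p(\Sigma)$. We write $P_M$ for the best approximation map onto a closed subspace $M$. For $z\in L^p(\Sigma)$, the alternating algorithm produces the residuals
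\[
 \rho^0:=(I-P_V)z,\qquad\rho^{k+1}:=(I-P_V)(I-P_U)\rho^k.
\]

\begin{theorem}[Convergence in $L^p$ without closed sums]\label{thm:Lp}
Let $s:=\min\{p,2\}$. For all $z\in L^p(\Sigma)$, $u\in U\cap L^\infty$, $v\in V$ and $k\geq1$,
\begin{align}\label{jackson}
 \|\rho^k\|_p^s\leq\|z-u-v\|_p^s+4\max\{1,p-1\}\,\frac{\|u\|_\infty^s}{(2k)^{s-1}}.
\end{align}
Consequently, $\rho^k\to z-P_{\overline{U+V}}\,z$ in $L^p$ for every $z\in L^p(\Sigma)$.
\end{theorem}

\begin{proof}
Take $\B_1=U$, $\B_2=V$, $g_1=g_2=0$ and $f(x)=\|z-x_1+x_2\|_p^p$. This $f$ is of the form~\eqref{integral}, so (A1)--(A4) hold. For $x_1^0=0$, Algorithm~\ref{alg} gives $\rho^l=z-x_1^l+x_2^l$, and we use this notation for half-integers $l$ as well. Let $y:=(u,-v)$, $R:=\|u\|_\infty$ and $\eta:=\|z-u-v\|_p$. If $R=0$, then $\|\rho^0\|_p\leq\eta$ and~\eqref{jackson} is clear. So let $R>0$.

\emph{Case $p\leq2$.} By concavity of $t\mapsto t^{p/2}$,
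\[
 |a+\delta|^p+|a-\delta|^p\leq2(a^2+\delta^2)^{p/2}\leq2|a|^p+2\delta^p.
\]
Hence $\omega_i(\delta)\leq2\delta^p$. The choice $\delta_1=\delta_2=R/(2k)$ in~\eqref{rate} gives~\eqref{jackson}.

\emph{Case $p>2$.} Let $J$ be the derivative of $\frac12\|\cdot\|_p^2$. We use the standard inequality~\cite{Xu}
\begin{align}\label{smooth}
 \|a+h\|_p^2\leq\|a\|_p^2+2\langle Ja,h\rangle+(p-1)\|h\|_p^2,\qquad a,h\in L^p.
\end{align}
Put $A_l:=\|\rho^l\|_p^2-\eta^2$. We may assume $A_k>0$, so that $A_l>0$ for all $l\leq k$.

Fix $l\in\{0,\frac12,\dots,k-\frac12\}$. Let $i$ be the block minimized last in $x^l$, and let $j$ be the block to be minimized next. We apply Lemma~\ref{lem:tube} with $\delta=0$ at all iterates preceding $x^l$. This gives $\hat y$ with $H(\hat y)\leq\eta^p$ and $\|\hat y_j-x_j^l\|_\infty\leq R$. Its residual $\hat\rho=z-\hat y_1+\hat y_2$ therefore satisfies
\[
 \|\hat\rho\|_p\leq\eta,\qquad\rho^l-\hat\rho=w_i+w_j,\qquad w_i\in\B_i,\quad w_j\in\B_j,\quad\|w_j\|_p\leq R.
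\]
Optimality in block $i$ gives $\langle J\rho^l,w_i\rangle=0$. By convexity,
\[
 2\langle J\rho^l,w_j\rangle=2\langle J\rho^l,\rho^l-\hat\rho\rangle\geq\|\rho^l\|_p^2-\|\hat\rho\|_p^2\geq A_l.
\]
For every $\theta\geq0$ we have $\|\rho^{l+1/2}\|_p\leq\|\rho^l-\theta w_j\|_p$. Thus~\eqref{smooth} yields
\[
 A_{l+1/2}\leq A_l-\theta A_l+(p-1)\theta^2R^2.
\]
Minimizing over $\theta$ gives $A_{l+1/2}\leq A_l-A_l^2/C$ with $C:=4(p-1)R^2$. Hence $1/A_{l+1/2}\geq1/A_l+1/C$. Summing over the $2k$ half-steps, we find $A_k\leq C/(2k)$, which is~\eqref{jackson}.

\emph{Convergence.} Bounded functions are dense in $U$. So~\eqref{jackson} shows that $\{\rho^k\}$ is a minimizing sequence for the norm on the closed affine space $z+\overline{U+V}$. By uniform convexity, it converges to the element of minimal norm.
\end{proof}

\begin{remark}[Comparison to the literature]
The convergence theorems in~\cite{Deutsch,Pinkus} require a closed sum, and the rates in~\cite{BM} depend on the relative position of $U$ and $V$. Closedness was known to be dispensable when both projections are linear, cf.~\cite{Deutsch,BM}. For general $\sigma$-algebras, this covers only $p=2$. The bound~\eqref{jackson} holds for all $1<p<\infty$ and does not depend on how strongly $\Sigma_1$ and $\Sigma_2$ are correlated.
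\end{remark}

\begin{remark}[The case $p=1$]
Theorem~\ref{thm:main} also applies to alternating conditional medians. Let $z\in L^1$, and suppose that the conditional law of $z$ given $\Sigma_1\vee\Sigma_2$ has a density bounded by $K$. For $f(x)=\|z-x_1+x_2\|_1$, the second difference along $e_i$ equals $2\int(\delta-|z-x_1+x_2|)_+\,d\mu\leq2K\delta^2$. Then~\eqref{rate2} gives $\|\rho^k\|_1\leq\|z-u-v\|_1+2K\|u\|_\infty^2/k$, for any choice of medians.
\end{remark}

\subsection{An example showing sharpness}

We show that the order $k^{1-s}$ in~\eqref{jackson} cannot be improved, for any $p$. For $p=2$, this also shows that the order $1/k$ in~\eqref{rate2} is optimal.

Consider a $2\times2$ table, whose rows generate $\Sigma_1$ and whose columns generate $\Sigma_2$. Each diagonal cell contains two points of mass $m$, on which $z=\pm a$. Here $a:=0$ if $p\leq2$, and $a:=1$ if $p>2$. The cells $(1,2)$ and $(2,1)$ each contain one point of mass $\varepsilon$, on which $z=1$ and $z=-1$, respectively. Given $k\geq1$, let
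\[
 \psi(t):=|a+t|^p+|a-t|^p,\qquad\tau:=\frac1{4(2k+1)},
\]
and determine the masses by $4m+2\varepsilon=1$ and $p\,\varepsilon=m\,\psi'(\tau)$. In both cases $2\tau^{s-1}\leq\varepsilon/m\leq2^p$. Hence $m\geq2^{-p-2}$ and $\varepsilon\geq2^{-p-1}\tau^{s-1}$.

By symmetry and uniqueness of the block minimizers, the iterates have the form $x_1=(\alpha,-\alpha)$ and $x_2=(\beta,-\beta)$. On such points,
\[
 H=2m\,\psi(\alpha-\beta)+2\varepsilon\,|1-\alpha-\beta|^p.
\]
The minimum $H^\star=2m\psi(0)$ is attained at $\alpha=\beta=\frac12$, which corresponds to $\|u\|_\infty=\frac12$.

Suppose one variable is frozen at $\gamma\in[0,\frac12]$. Then the other is set to $\gamma+t$, where $t$ minimizes $m\psi(t)+\varepsilon|1-2\gamma-t|^p$. The derivative of this function is non-positive at $0$ and non-negative at $\tau$, so $t\in[0,\tau]$. The iterate $x^k$ is reached from $\alpha=0$ in $2k+1$ such steps. It therefore has $\alpha,\beta\in[0,\frac14]$, and $H^k-H^\star\geq2^{1-p}\varepsilon$. Since $H^k\leq1$, we conclude that
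\[
 \|\rho^k\|_p^s-\|z-u-v\|_p^s\geq\frac sp\,(H^k-H^\star)\geq\frac sp\,4^{-p}\,\tau^{s-1}.
\]
This matches~\eqref{jackson} up to a factor depending on $p$.

A countable disjoint union of such tables with $\varepsilon\to0$, normalized to total mass one, is a simple case of Theorem~\ref{thm:Lp} in which $U+V$ is not closed.

\section{Case of arbitrary subdomains}

In this section, the blocks are Sobolev spaces on subdomains. They do not contain the constants, so the tube cannot be closed as above. We run the truncation backward in time instead.

Let $D\subset\R^d$ be open and bounded, and let $1<p<\infty$. Let $b$ belong to the dual of $W_0^{1,p}(D)$, and let $u^0\in W^{1,p}(D)$. The energy
\[
 E(u):=\frac1p\int_D|\nabla u|^p\,dx-\langle b,u-u^0\rangle,\qquad u\in\mathcal K:=u^0+W_0^{1,p}(D),
\]
has a unique minimizer $u^\star$, which solves $-\Delta_pu^\star=b$.

Let $D$ be the union of finitely or countably many open sets $D_j$, and put $V_j:=W_0^{1,p}(D_j)\subset W_0^{1,p}(D)$. Denote by $S_ju$ the minimizer of $E$ over $u+V_j$. Let $\{j_n\}_{n\geq1}$ be any sequence in which each index occurs infinitely often. The Schwarz method is $u^n:=S_{j_n}u^{n-1}$. Nothing is assumed about the boundaries of the $D_j$ or the width of their overlaps.

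\begin{theorem}[Convergence of the Schwarz method without overlap conditions]\label{thm:Schwarz}
The iterates $u^n$ converge to $u^\star$ almost everywhere and weakly in $W^{1,p}(D)$. They converge in $L^\infty(D)$ and in the norm of $W^{1,p}(D)$ in each of the following cases:
\begin{itemize}
 \item[\rm(a)] $p>d$;
 \item[\rm(b)] $D$ is a Lipschitz domain, $b\in L^\infty(D)$, and $u^0\in C(\overline D)$.
\end{itemize}
\end{theorem}

We use three standard facts, for which we refer to~\cite[Chapters 1 and 3]{HKM}.
\begin{itemize}
 \item[(S1)] If $\xi\in W^{1,p}(D)$ and $|\xi|\leq|w|$ for some $w\in V_j$, then $\xi\in V_j$.
 \item[(S2)] Let $u,v\in\mathcal K$ and $r\geq0$. Let $\xi$ be either $(v-u-r)_+$ or $(v-u-r)_+-(u-v-r)_+$. Then $\xi\in W_0^{1,p}(D)$, and $\nabla\xi\in\{0,\nabla(v-u)\}$ almost everywhere. Hence
 \[
  E(v-\xi)+E(u+\xi)=E(v)+E(u).
 \]
 \item[(S3)] Let $v,w\in W^{1,p}(D)$ satisfy $-\Delta_pv\leq b\leq-\Delta_pw$ weakly in $D_j$, and let $(v-w)_+\in V_j$. Then $v\leq w$, as one sees by testing with $(v-w)_+$.
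\end{itemize}
In case (b), we also use two classical regularity results for $-\Delta_pv=c$ with $c\in L^\infty$, cf.~\cite[Chapter 4]{LU} and~\cite{GZ}.
\begin{itemize}
 \item[(R1)] A family of weak solutions on an open set which is bounded in $W^{1,p}$ is bounded and equicontinuous on each compact subset.
 \item[(R2)] On a bounded Lipschitz domain, the solution with Lipschitz boundary data is continuous up to the boundary and attains these data.
\end{itemize}

The proof of the theorem rests on two lemmas. The first states that any energy which can be removed from $u^n$ by a perturbation of amplitude $r$ could already be removed from $u^0$ by such a perturbation. Thus the method cannot move energy into oscillations of ever smaller amplitude.

\begin{lemma}[Backward truncation]\label{lem:back}
Let $n\geq0$, and let $y\in\mathcal K$ satisfy $\|y-u^n\|_\infty\leq r<\infty$. Then there is $\hat y\in\mathcal K$ with
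\[
 \|\hat y-u^0\|_\infty\leq r\qquad\text{and}\qquad E(u^n)-E(y)\leq E(u^0)-E(\hat y).
\]
\end{lemma}

\begin{proof}
By induction, it suffices to pass from $n$ to $n-1$. Put
\[
 \xi:=(y-u^{n-1}-r)_+-(u^{n-1}-y-r)_+,\qquad y':=y-\xi.
\]
Then $\|y'-u^{n-1}\|_\infty\leq r$. Moreover,
\[
 |\xi|=\big(|y-u^{n-1}|-r\big)_+\leq|u^n-u^{n-1}|.
\]
By (S1), $\xi\in V_{j_n}$, so $E(u^{n-1}+\xi)\geq E(u^n)$. Now (S2) gives $E(y')+E(u^n)\leq E(y)+E(u^{n-1})$, as required.
\end{proof}

The second lemma is the classical monotonicity argument of Schwarz and Poincar\'e, cf.~\cite{Lions2,HKM}, in the form needed here.

\begin{lemma}[Monotone barriers]\label{lem:barrier}
There are a non-decreasing sequence $\{\underline u^n\}$ and a non-increasing sequence $\{\overline u^n\}$ in $\mathcal K$ such that $\underline u^n\leq u^n\leq\overline u^n$. Both obey the same recursion as $\{u^n\}$, and both converge to $u^\star$ in $W^{1,p}(D)$.
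\end{lemma}

\begin{proof}
The maps $S_j$ preserve order. Indeed, if $u\leq v$, then $(S_ju-S_jv)_+\leq|S_ju-u|+|S_jv-v|$, and (S1) and (S3) apply.

Call $v\in\mathcal K$ a supersolution if $E(w)\geq E(v)$ for all $w\in\mathcal K$ with $w\geq v$. This implies $-\Delta_pv\geq b$. For such $v$, we have $S_jv\leq v$ by (S3). Moreover, $S_jv$ is again a supersolution. To see this, let $w\in\mathcal K$ with $w\geq S_jv$. Then $S_jv\leq\min\{w,v\}\leq v$, so $\min\{w,v\}\in v+V_j$ by (S1). By (S2) with $r=0$,
\[
 E(w)=E(\min\{w,v\})+E(\max\{w,v\})-E(v)\geq E(\min\{w,v\})\geq E(S_jv).
\]

Let $\overline u^0$ minimize $E$ over $\{v\in\mathcal K\mid v\geq u^0\}$, and set $\overline u^n:=S_{j_n}\overline u^{n-1}$. This is a non-increasing sequence of supersolutions with $\overline u^n\geq u^n$. Its energies are non-increasing and bounded below, so they converge. For $m\leq n$, the midpoint of $\overline u^m$ and $\overline u^n$ lies above $\overline u^n$. Hence
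\[
 \tfrac12E(\overline u^m)+\tfrac12E(\overline u^n)-E\big(\tfrac12(\overline u^m+\overline u^n)\big)\leq\tfrac12\big(E(\overline u^m)-E(\overline u^n)\big)\to0\qquad(m\to\infty).
\]
The function $\|\cdot\|_p^p$ is uniformly convex on bounded sets. Together with Poincar\'e's inequality, this shows that $\{\overline u^n\}$ is a Cauchy sequence in $W^{1,p}(D)$.

Each index occurs infinitely often, so the limit solves $-\Delta_pv=b$ in every $D_j$. By a partition of unity on the support of a test function, it solves the equation in $D$. It therefore equals $u^\star$. The sequence $\{\underline u^n\}$ is constructed symmetrically.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Schwarz}]
By Lemma~\ref{lem:barrier}, $u^n\to u^\star$ almost everywhere and in $L^p$. Since $E(u^n)\leq E(u^0)$, the convergence is also weak in $W^{1,p}$. We next show that, in cases (a) and (b),
\begin{align}\label{uniform}
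 r_n:=\|u^n-u^\star\|_\infty\to0.
\end{align}
In case (a), this follows from Lemma~\ref{lem:barrier} and the embedding $W_0^{1,p}(D)\subset L^\infty(D)$.

In case (b), fix $j$. By (R1), the barriers converge to $u^\star$ locally uniformly in $D_j$ along the indices $n$ with $j_n=j$. By monotonicity, they do so along all $n$. Hence $u^n\to u^\star$ in $L^\infty$ on every compact subset of $D$.

Now let $\zeta\in\partial D$ and $\varepsilon>0$. Let $h$ solve $-\Delta_ph=1$ in $D$ with boundary values $|\cdot-\zeta|$. By (R2), $h$ is continuous on $\overline D$ and $h(\zeta)=0$. Comparison with the affine functions $x\mapsto\nu\cdot(x-\zeta)$, $|\nu|=1$, gives $h\geq|\cdot-\zeta|$. As $u^0$ is continuous, there is $C>0$ with $C^{p-1}\geq\|b\|_\infty$ such that
\begin{align}\label{boundary}
 |u^n-u^0(\zeta)|\leq\varepsilon+Ch
\end{align}
holds for $n=0$. The function $w:=u^0(\zeta)+\varepsilon+Ch$ satisfies $-\Delta_pw\geq b$. If $u^{n-1}\leq w$, then $(u^n-w)_+\leq|u^n-u^{n-1}|$, and so $u^n\leq w$ by (S1) and (S3). The lower bound is propagated in the same way. Thus~\eqref{boundary} holds for all $n$, and in the limit for $u^\star$. It follows that $|u^n-u^\star|\leq3\varepsilon$ on a neighborhood of $\zeta$ which does not depend on $n$. By compactness of $\partial D$, this proves~\eqref{uniform}.

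Finally, we apply Lemma~\ref{lem:back} with $y=u^\star$ and $r=r_n$. It provides $\hat y^n\in\mathcal K$ with
\[
 \|\hat y^n-u^0\|_\infty\leq r_n,\qquad0\leq E(u^n)-E(u^\star)\leq E(u^0)-E(\hat y^n).
\]
In particular, $\{\hat y^n\}$ is bounded in $W^{1,p}(D)$. By~\eqref{uniform}, it converges weakly to $u^0$. Weak lower semicontinuity gives $\liminf_nE(\hat y^n)\geq E(u^0)$, and hence $E(u^n)\to E(u^\star)$. By uniform convexity, $u^n\to u^\star$ in $W^{1,p}(D)$.
\end{proof}

\begin{remark}[Comparison to the literature]
The energy estimates for non-linear subspace correction in~\cite{TX} assume a stable decomposition into finitely many subspaces. The approach through the maximum principle~\cite{Lions2} needs no such decomposition, but its conclusions concern pointwise or uniform convergence. Lemma~\ref{lem:back} links the two approaches. It rules out a concentration of energy at boundary points where the overlaps degenerate.
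\end{remark}

\section{Conclusions}

For convex problems with the truncation property, alternating minimization can be analyzed by dragging a competitor along with the iterates. This yields rates without bounded level sets, without a minimizer, and with smoothness in one direction only. It answers Deutsch's question for any two $\sigma$-algebras of a probability space and all $1<p<\infty$, with an error bound of optimal order. In the two cases of Theorem~\ref{thm:Schwarz}, it also gives norm convergence of the Schwarz method for arbitrary overlaps.

Two natural cases are not covered by our arguments. One is a pair of general closed sublattices of $L^p$, which includes infinite measures. The other is norm convergence of the Schwarz method for $p\leq d$ and arbitrary data of finite energy.

\end{document}
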